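# Bounding Symmetric Linear Programs for Matching by Their Dual Multipliers

Claude

*Autonomous unpublished manuscript*

A polytope with exponentially many facets can sometimes be obtained by projection from a small linear program. Yannakakis proved that this is impossible for the perfect matching and Traveling Salesman polytopes if the program is symmetric in the nodes. We give a short, self-contained proof. It works with the dual multipliers of the odd set constraints instead of the feasible solutions, and it quotes no theorem on primitive groups or on subgroups of small index. For all sufficiently large even $n$, it shows that a symmetric linear program for the perfect matching polytope on $n$ nodes has at least $\binom{n}{\lceil n/4\rceil}$ inequalities.

## 1. Introduction

Finding a perfect matching of least weight in the complete graph $K_n$ amounts to minimizing a linear function over the *matching polytope*, the convex hull of the characteristic vectors of the perfect matchings. The tours of $K_n$ give rise in the same way to the *TSP polytope*. Both polytopes have exponentially many facets. One may still hope to *express* them by a small linear program (LP) with additional variables, that is, to obtain them as projections of its feasible space.

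Yannakakis [Y, Theorem 1] showed that an LP expressing the matching polytope has exponential size if it is *symmetric*, meaning that its feasible space is invariant under relabelling of the nodes. He deduced the same for the TSP. His bound is of order $\binom nk$, where $k$ is the largest integer below $n/4$. The proof brings the LP to a standard form and chooses, consistently with the symmetries, a feasible solution for every perfect matching. Using Bochert's theorem on the index of primitive groups, it shows that each variable depends on few nodes. It then passes to a second LP, in variables indexed by partial matchings, and constructs a feasible solution with no edge across an odd cut.

Kaibel, Pashkovich, and Theis [KPT] extended this argument and showed that it suffices to count inequalities. The simplest version we know is that of Braun and Pokutta [BP], whose method is still in current use [P]. It removes the standard form and the second LP. It retains the symmetric choice of solutions and an enumeration of matchings, and it quotes the description of the subgroups of small index in the alternating group [DM, Theorem 5.2A]. The same theorem underlies the bound for symmetric semidefinite programs in [B+]. Exponential bounds are now known without symmetry, by harder arguments, for linear programs [R] and for semidefinite programs [O]. These cannot reach $\binom nk=(1.754\ldots)^{n-o(n)}$, because there are asymmetric LP's with at most $1.42^n$ inequalities for large $n$ [FFGT].

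We follow the plan of [Y] on the dual side. One perfect matching and one feasible solution stay fixed, and the odd set varies. The objects that depend on few nodes are now the multipliers by which the LP derives the odd set constraints. They are functions of a set of nodes rather than of a matching, and this simplifies each part of the proof. No family of solutions has to be chosen, and no violating solution has to be built. A function of sets that is invariant under a 3-cycle is invariant under the transpositions of the same three nodes, so alternating and primitive groups disappear; what remains of the group theory is one commutator and a count. Finally, the enumeration of matchings becomes drawing without replacement from the edges of a single matching.

Several ingredients are borrowed. The idea of averaging according to the number of edges across the cut, and extrapolating this number to zero, is due to Yannakakis; its formulation with polynomials appears in [KPT, BP]. The multipliers are one of the two factors in his factorization theorem [Y, Theorem 3]; see [GPT] for symmetric factorizations. The maximal set and the commutator in Step 2 are Bochert's device [B]. The statement proved in that step also follows from the results in [DM], and versions of it for Boolean functions with polynomially many relabellings are in [CK, CFGM]. The extrapolated values in Step 3 are those of Grigoriev's functional for the knapsack problem [G].

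Section 2 gives the definitions and recalls LP duality. In Section 3 we prove the lower bound for symmetric LP's for matching, and apply the same proof to the TSP. Section 4 lists two questions.

## 2. Preliminaries

Consider an LP in variables $z=(x,y)$, where $x$ has a coordinate $x_{uv}$ for each edge $[u,v]$ of a complete graph. Let $Q$ be its feasible space. The LP *expresses* a polytope $P$ if $P$ is the projection of $Q$ on $x$. It is *symmetric* if for every permutation $\pi$ of the nodes there is a permutation $g$ of all the coordinates which sends each $x_{uv}$ to $x_{\pi(u)\pi(v)}$ and satisfies $g(Q)=Q$. These are the definitions of [Y]. We shall bound from below the number of facets of $Q$. This also bounds the number of inequalities of the LP, and hence its size.

For a facet $F$ of a nonempty polyhedron $Q$ and a point $z\in Q$, let $d_F(z)$ be the Euclidean distance from $z$ to the affine hull of $F$. Thus $d_F$ is the slack of the inequality that defines $F$ within the affine hull of $Q$, scaled to have a unit normal. We use the duality theorem in the following form [S, Chaps. 7 and 8].

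**Duality.** *If an affine function $\ell$ is bounded below on $Q$, then it attains a minimum $\mu$ there, and there are multipliers $\lambda_F\ge0$ such that $\ell(z)-\mu=\sum_F\lambda_Fd_F(z)$ for all $z\in Q$.*

Let $f$ be a function on the node sets of some fixed size. Its *relabellings* are the functions $U\mapsto f(\pi U)$, where $\pi$ is a permutation of the nodes. We say that $f$ *depends on at most $k$ nodes* if there is a set $T$ with $|T|\le k$ such that $f(U)$ is determined by $U\cap T$. We write $(t)_a=t(t-1)\cdots(t-a+1)$, with $(t)_0=1$.

## 3. The Matching and the TSP Polytopes

If $U$ is an odd set of nodes, every perfect matching has an edge leaving $U$. Hence the matching polytope satisfies the *odd set constraint* $\ell_U\ge1$, where
$$\ell_U(z)=\sum_{u\in U,\ v\notin U}x_{uv}.$$
We need only the validity of these constraints.

**Theorem 1.** *For all sufficiently large even $n$, a symmetric LP that expresses the matching polytope on $n$ nodes has at least $\binom n{\lceil n/4\rceil}$ inequalities. In particular, its size is exponential in $n$.*

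*Proof.* Let $k=\lceil n/4\rceil-1$ and $s=2k+1$, so that $s\le n/2$. From now on, $U$ ranges over the $s$-element subsets of $V=\{1,\dots,n\}$. Fix a perfect matching $M$ of $V$, and let $c(U)$ be the number of its edges that leave $U$. Let $z^*$ be a feasible solution that projects to the characteristic vector of $M$. We use only the following properties of the feasible space $Q$ and the affine functions $\ell_U$.

(a) For every permutation $\pi$ of $V$ there is an isometry $g$ with $g(Q)=Q$ and $\ell_{\pi U}(gz)=\ell_U(z)$ for all $U$ and $z$.

(b) The point $z^*\in Q$ satisfies $\ell_U(z^*)=c(U)$ for all $U$.

(c) The minimum $\mu$ of $\ell_U$ over $Q$, which by (a) is the same for all $U$, is positive.

Suppose that $Q$ has $r<\binom n{k+1}$ facets. We reach a contradiction in three steps.

1. Write $c-\mu$ as a nonnegative combination of nonnegative functions with few relabellings.
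2. Show that each of these functions depends on at most $k$ nodes.
3. Average over the sets with $c(U)=i$, and put $i=0$ in the resulting polynomial identity.

**Step 1.** For each $U$, duality gives a vector $\lambda\ge0$, indexed by the facets, such that
$$\ell_U(z)-\mu=\sum_F\lambda_F\,d_F(z)\qquad\text{for all }z\in Q.\tag{1}$$
These vectors form a closed convex set, so exactly one of them has least Euclidean length. Call it $\lambda(U)$. At $z=z^*$ we obtain
$$c(U)-\mu=\sum_F d_F(z^*)\,\lambda_F(U)\qquad\text{for all }U.\tag{2}$$

**Claim 1.** *Each function $U\mapsto\lambda_F(U)$ has at most $r$ distinct relabellings.*

*Proof.* Let $\pi$ and $g$ be as in (a). The isometry $g$ permutes the facets, and $d_{gF}(gz)=d_F(z)$. So moving each coordinate $F$ to position $gF$ maps the nonnegative solutions of (1) for $U$ onto those for $\pi U$. This map preserves length, and therefore $\lambda_{gF}(\pi U)=\lambda_F(U)$. Thus every relabelling of one of the $r$ functions is again one of them. ∎

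**Step 2.** This step is independent of the LP.

**Claim 2.** *For $n$ sufficiently large, a function $f(U)$ with $N<\binom n{k+1}$ distinct relabellings depends on at most $k$ nodes.*

*Proof.* The permutations of $V$ that leave $f$ unchanged form a group $H$ of index $N$. For $X\subseteq V$, let $H_X$ consist of the members of $H$ that move only nodes of $X$. The permutations of $X$ produce $|X|!/|H_X|$ distinct relabellings, so $|X|!/|H_X|\le N$. In particular,
$$\text{if $H_X$ maps a set $Y\subseteq X$ to itself, then }\binom{|X|}{|Y|}\le N.\tag{3}$$

Call $u$ and $v$ *twins* if $u=v$ or the transposition $(u\,v)$ is in $H$. This is an equivalence relation, since $(u\,w)=(u\,v)(v\,w)(u\,v)$ for distinct $u,v,w$. The group $H$ permutes the classes, and it contains every permutation of the nodes within a class. If $H$ contains a 3-cycle, then its three nodes are twins. Indeed, the powers of the cycle act transitively on the subsets of these three nodes of any given size. Hence a transposition of two of them has the same effect on any given $U$ as some power of the cycle.

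Choose a maximal set $A$ for which $H_A$ is trivial, and let $X=V-A$. Since $|A|!\le N<2^n$, we have $|A|=o(n)$. We show that *every $\sigma\in H_X$ maps each node to a twin*. Suppose that $\sigma(v)\ne v$. By maximality there is a nonidentity $\tau\in H_{A\cup\{v\}}$. As $H_A$ is trivial, $\tau$ moves $v$ to a node $w\in A$. On $X$, which contains all nodes moved by $\sigma$, the permutation $\tau$ agrees with $(v\,w)$. Hence $H$ contains
$$\tau\sigma\tau^{-1}\sigma^{-1}=(v\;w)\,\sigma\,(v\;w)\,\sigma^{-1}=(v\;w)\,(\sigma(v)\;w).$$
This is a 3-cycle, so $v$ and $\sigma(v)$ are twins.

Suppose that no class has more than $n/2$ nodes. Then some union $W$ of classes has between $n/3$ and $2n/3$ nodes: add classes, largest first, until the size reaches $n/3$. The group $H_X$ maps $W\cap X$ to itself. Since $|A|=o(n)$, (3) and Stirling's formula give
$$N\ \ge\ \binom{|X|}{|W\cap X|}\ \ge\ \bigl(3/2^{2/3}\bigr)^{n-o(n)}\ >\ 1.88^n$$
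for large $n$. This is impossible, as $\binom n{k+1}=(4/3^{3/4})^{n-o(n)}<1.76^n$.

So some class $B$ has more than $n/2$ nodes. There is only one such class, and so $H$ maps it to itself. Applying (3) to $V$ and $V-B$ gives $\binom n{|V-B|}\le N<\binom n{k+1}$. As $|V-B|<n/2$, it follows that $|V-B|\le k$. Two sets of size $s$ that agree on $V-B$ differ by a permutation of $B$, and therefore have the same value of $f$. ∎

**Step 3.** For $i=1,3,\dots,2k+1$, let $E_i f$ be the average of $f(U)$ over the sets $U$ with $c(U)=i$.

**Claim 3.** *If $f\ge0$ depends on at most $k$ nodes, then there is a polynomial $p$ of degree at most $k$ such that $p(0)\ge0$ and $E_if=p(i)$ for $i=1,3,\dots,2k+1$.*

*Proof.* To draw a uniform $U$ with $c(U)=i$, divide the $n/2$ edges of $M$ at random into three groups, of sizes $(s-i)/2$, $(n-s-i)/2$, and $i$. These sizes are nonnegative integers. Put into $U$ both ends of each edge in the first group, neither end in the second, and one random end in the third.

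Choose $k$ edges of $M$ that cover the nodes on which $f$ depends. Then $f$ is a nonnegative combination of indicators of events that prescribe the intersection of $U$ with each of these edges. It suffices to treat one such event. Suppose that it prescribes both ends for $a$ edges, neither end for $b$ edges, and one particular end for the other $j=k-a-b$ edges. Its probability is
$$p(i)=\frac{\left(\frac{s-i}2\right)_a\,\left(\frac{n-s-i}2\right)_b\,(i)_j}{2^j\,(n/2)_k},$$
a polynomial in $i$ of degree $k$. If $j>0$, then $p(0)=0$. If $j=0$, then every factor of $p(0)$ is positive, because $a,b\le k<s/2\le(n-s)/2$. ∎

By Claims 1 and 2, we may apply Claim 3 to each $\lambda_F$ and obtain a polynomial $p_F$. Averaging (2) gives
$$i-\mu=\sum_F d_F(z^*)\,p_F(i)\qquad\text{for }i=1,3,\dots,2k+1.$$
The two sides are polynomials of degree at most $k$ that agree at $k+1$ points, so they agree at $i=0$ as well. There the left side is negative and the right side is nonnegative. This contradiction proves Theorem 1. ∎

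We have shown that, for large even $n$, every polyhedron with properties (a)–(c) has at least $\binom n{\lceil n/4\rceil}$ facets. This also gives the stronger statement of [Y, Corollary 1].

**Corollary 1.** *Let $n$ be even and sufficiently large. Suppose that a symmetric LP has fewer than $\binom n{\lceil n/4\rceil}-\binom n2$ inequalities and that its projection contains the matching polytope on $n$ nodes. Then it has a feasible solution in which the edges with $x_{uv}>0$ contain no perfect matching.*

*Proof.* Add the constraints $x\ge0$. Properties (a) and (b) hold, and $\mu\ge0$. There are too few facets for (c) to hold, so $\mu=0$. In a solution with $\ell_U=0$, no edge with $x_{uv}>0$ leaves the odd set $U$. ∎

For the TSP, the 2-matching constraints take the place of the odd set constraints. The construction adapts the reduction in [Y, Theorem 2], with two cities for each node instead of three.

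**Theorem 2.** *Let $n$ be even and sufficiently large, and let $m\ge2n$. A symmetric LP that expresses the TSP polytope on $m$ cities has at least $\binom n{\lceil n/4\rceil}$ inequalities. Taking $n=2\lfloor m/4\rfloor$ gives a bound exponential in $m$.*

*Proof.* Name $2n$ of the cities $1,\dots,n$ and $1',\dots,n'$. For $U\subseteq\{1,\dots,n\}$ of size $s$ as above, let
$$\ell_U(z)=\sum_{u\in U}\Bigl(1-x_{uu'}+\sum_{v\notin U\cup\{u'\}}x_{uv}\Bigr),$$
where $v$ ranges over cities. On a tour, $\ell_U$ is a nonnegative integer. It is odd, because $|U|$ is odd and a tour has an even number of edges leaving $U$. Hence $\ell_U\ge1$ on $Q$, which gives (c). For (a), let $\pi$ act in the same way on the primed and the unprimed cities and fix the others. For (b), let $M=\{[1,2],[3,4],\dots,[n-1,n]\}$, and let $z^*$ project to a tour that begins
$$1',\,1,\,2,\,2',\ 3',\,3,\,4,\,4',\ \dots,\ (n-1)',\,n-1,\,n,\,n'.$$
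This tour uses every edge $[u,u']$, and its other edges at $1,\dots,n$ are those of $M$. Thus $\ell_U(z^*)=c(U)$. ∎

The bound $\binom nk$ of [BP] is proved for every $n\ge10$, whereas we have assumed that $n$ is large. That paper also requires symmetry only under the even permutations. If (a) is assumed only for these, then Claim 1 holds with $2r$ in place of $r$, and nothing else changes. The resulting bound $\frac12\binom n{k+1}$ still exceeds $\binom nk$ for large $n$.

## 4. Open Problems

The argument leaves two natural questions.

(1) For large even $n$, the least number of inequalities in a symmetric LP for the matching polytope lies between $1.75^n$, by Theorem 1, and $2^n$, by Edmonds' description [E]. What is the correct base?

(2) Symmetry enters only in showing that the multipliers depend on few nodes. Is there a comparably short proof of the exponential bound of [R] for LP's that are not symmetric?
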